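# Achievable Distributions of Winnings with Bounded Bets

Claude

*Autonomous unpublished manuscript*

### A two-sided formula for Root's barrier

**Abstract.** We ask how long a gambler whose bets are at most 1 needs to give his fortune a prescribed distribution. In continuous time this is the problem of Skorokhod embedding in bounded time. For any integrable initial and target laws on the line that are in convex order, we determine Root's barrier at every quantile, up to universal constant factors, by an explicit integral formula. This gives a necessary and sufficient condition for embedding in bounded time. It also gives the least $L^s$ norm of the quadratic variation of a uniformly integrable continuous martingale joining the two laws, with constants independent of $1\le s\le\infty$. For a centred, finitely supported law on the even integers, the same formula plus the radius of the support gives the least number of randomized bets on a fair coin, again up to universal factors.

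## 1 Introduction

Cover [6] characterized the functions of a coin sequence that a gambler can achieve as winnings, with and without a bound on the bets. He also observed that unbounded bets can produce almost any *distribution* of winnings. This suggests asking which distributions can be produced by bounded bets. Cover's criterion does not decide the question, because it tests one assignment of winnings to sequences at a time. Tail bounds do not decide it either: no fixed number of bets of size at most 1 yields $\pm2$ with probability $\frac12$ each.

In continuous time the question is which laws can be embedded in Brownian motion by a bounded stopping time. Bass's construction [3] embeds centred increasing Lipschitz functions of a normal variable, which correspond to Cover's winnings that depend only on the number of 1's. Ankirchner and Strack [2] and Ankirchner, Hobson and Strack [1] studied the general problem and obtained separate necessary conditions and sufficient conditions. Kleptsyn and Kurtzmann [11] gave sufficient conditions for regular initial and target densities.

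The known exact answers are implicit. The fastest embedding is Root's [12, 13], so the question is whether Root's barrier is bounded. That barrier solves an obstacle problem [7, 8] or, under further assumptions, an integral equation [9], and it is rarely known explicitly. Bayraktar, Zhang and Zhou [4] gave a dual condition that quantifies over test functions. Hu, Obłój and Zhou [10] gave a recursive test for the random walk.

We estimate Root's barrier from both sides, pointwise and with no regularity assumption (Theorem 3.1). The criterion for bounded time (Corollary 3.5) and the answer for Cover's coin (Theorem 4.1) follow. The starting point is the optimal stopping representation of [7, 8]. The use of supporting lines comes from Chacon and Walsh [5].

Throughout, $A\lesssim B$ means $A\le cB$ for a universal constant $c$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Infinite values are allowed.

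## 2 Fastest Betting Systems

Let $\nu$ and $\mu$ be integrable laws on $\mathbb R$ with the same mean, and put $C_\mu(y)=\int(z-y)_+\,\mu(dz)$. We assume the convex order $C_\nu\le C_\mu$, which is necessary for fair betting to lead from $\nu$ to $\mu$.

**Definition 2.1 (Bounded Betting System)**
*Bets lie in $[-1,1]$ and may depend on the past and on independent randomization.*

- *In the **continuous game** the fortune is $Z_t=Z_0+\int_0^t b\,dB$, where $B$ is Brownian motion and $Z_0\sim\nu$. The infimum of the times $t$ at which $Z_t\sim\mu$ can be arranged is $T(\nu,\mu)$.*
- *In the **coin game** the fortune is $Z_n=\sum_{k\le n}b_k(2\Theta_k-1)$, where the $\Theta_k$ are independent fair bits. The least $n$ for which $Z_n\sim\mu$ can be arranged is $N(\mu)$.*

An *embedding* is a possibly randomized stopping time $\tau$ for a Brownian motion $X$ with $X_0\sim\nu$, such that $X_\tau\sim\mu$ and $(X_{t\wedge\tau})$ is uniformly integrable. By the Dambis–Dubins–Schwarz time change, $T(\nu,\mu)$ is the infimum of $\|\tau\|_\infty$ over embeddings.

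Now let $X$ be either Brownian motion or the simple random walk on $\mathbb Z$. For the walk we take $\nu=\delta_0$ and $\mu$ supported on $\mathbb Z$. Define

$$v_t(y)=\inf_{\sigma\le t}\mathbb E^y\big[C_\mu(X_\sigma)1_{\sigma<t}+C_\nu(X_t)1_{\sigma=t}\big],\tag{2.1}$$

where $\sigma$ ranges over stopping times. We use the following published theorem.

**Theorem 2.1 (Root [12]; Cox and Wang [8]; Cox, Obłój and Touzi [7])**
*For Brownian motion, let $K_t=\{y:v_t(y)=C_\mu(y)\}$ and $\tau_*=\inf\{t\ge0:X_t\in K_t\}$. Then $\tau_*$ is an embedding, and $v_t(y)=\mathbb E(X_{t\wedge\tau_*}-y)_+$ when $X_0\sim\nu$.*

The next lemma is essentially due to Rost [13] and, for the walk, to [10].

**Lemma 2.2**
*(a) For Brownian motion, every embedding $\tau$ satisfies $\mathbb E(X_{t\wedge\tau}-y)_+\le v_t(y)$.*

*(b) For the walk, $v_n(y)=\mathbb E(Z_n-y)_+$ for some system with bets in $\{0,1\}$, and $N(\mu)=\min\{n:v_n=C_\mu\text{ on }\mathbb Z\}$.*

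**Proof:**
(a) Call the left side $\tilde v_t(y)$. Since $(t+s)\wedge\tau\le t\wedge\tau+s$, Jensen's inequality gives

$$\tilde v_{t+s}(y)\le\min\{C_\mu(y),\ \mathbb E^y\tilde v_t(X_s)\}.$$

So $\tilde v_t$ is at most the value of (2.1) with $\sigma$ restricted to a grid of mesh $s=t/k$. Rounding $\sigma$ up to the grid costs at most $\sqrt s$, because $C_\mu$ is 1-Lipschitz and $C_\nu\le C_\mu$. Let $k\to\infty$.

(b) Here (2.1) is the recursion

$$v_{n+1}(y)=\min\Big\{C_\mu(y),\ \tfrac12v_n(y-1)+\tfrac12v_n(y+1)\Big\}.\tag{2.2}$$

Suppose $Z_n$ is integer valued and realizes $v_n$. Betting 1 at fortune $y$ with a suitable probability raises $v_n(y)$ to any chosen value up to the average of its neighbours. It changes the value at no other integer. So (2.2) is realized.

Conversely, by convexity a bet in $[-1,1]$ raises $\mathbb E(Z_n-y)_+$ no more than a bet of 1 does. Any system ending with law $\mu$ also satisfies $\mathbb E(Z_n-y)_+\le C_\mu(y)$. By induction it stays below $v_n$. ∎

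**Definition 2.2 (Settling Time)**
*For $0<u<1$, let $\ell_u$ be the supporting line of $C_\mu$ with slope $-(1-u)$. It touches $C_\mu$ at the $u$-quantiles of $\mu$. For Brownian motion put*

$$R(u)=\inf\{t:v_t\ge\ell_u\text{ on }\mathbb R\}.$$

This is the first time at which the best fraction $1-u$ of the interim fortunes has the mean that $\mu$ requires.

**Lemma 2.3**
*(a) $T(\nu,\mu)=\sup_uR(u)$.*

*(b) If $U$ is uniform on $(0,1)$, then $\tau_*$ has the law of $R(U)$.*

*(c) If $\mu\{x\}=0$ and $u=\mu(-\infty,x]\in(0,1)$, then $R(u)$ is Root's barrier at $x$, namely $\inf\{t:x\in K_t\}$.*

**Proof:**
Part (a) follows from Theorem 2.1, Lemma 2.2 and $C_\mu=\sup_u\ell_u$.

A line supporting $v_t$ at a point of $K_t$ also supports $C_\mu$ there. This gives (c). It also shows that $v_t\ge\ell_u$ exactly when some $u$-quantile of $X_{t\wedge\tau_*}$ lies in $K_t$. Hence

$$\mathbb P(R(U)\le t)=\mathbb P(X_{t\wedge\tau_*}\in K_t)=\mathbb P(\tau_*\le t).\qquad∎$$

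## 3 Betting in Continuous Time

### 3.1 A Formula for the Settling Time

Fix $u\in(0,1)$ and a $u$-quantile $x$ of $\mu$. Put

$$D(y)=(C_\mu-\ell_u)(x+y),\qquad f(y)=(C_\nu-\ell_u)(x+y),\qquad h_\pm(r)=\max_{0\le y\le r}\big(-f(\pm y)\big)_+.\tag{3.1}$$

The functions $f\le D$ are convex, $D\ge0$, and $D(0)=0$. Negative values of $f$ are a shortfall that the betting must make up. Positive values are a surplus, and $D$ limits how much surplus can pass through each point.

Let

$$\Psi(z)=\begin{cases}1+\ln(1/z),&0\le z\le1,\\[2pt] 1/(1+\ln z),&z\ge1.\end{cases}$$

Call $\delta>0$ *admissible* if $f(\delta)\ge h_+(\delta)$, and define its *cost* as

$$\delta^2\,\Psi\!\left(\frac{f(\delta)}{h_+(\delta)}\right)+\int_0^\delta r\,\Psi\!\left(\frac{D(r)}{h_+(r)}\right)dr.\tag{3.2}$$

Admissible values exist, since $f(y)\to\infty$ as $|y|\to\infty$. Let $G_+$ be the infimum of their costs. If $f\ge0$ on $[0,\infty)$, we instead take $\delta=0$, with cost $G_+=0$. Define $G_-$ in the same way from $f(-\,\cdot)$, $D(-\,\cdot)$ and $h_-$, and put $G(u)=G_++G_-$.

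**Theorem 3.1**
*For all integrable $\nu,\mu$ in convex order and every $u\in(0,1)$,*

$$R(u)\asymp G(u).$$

The two inequalities are Propositions 3.3 and 3.4. We prove them for the walk at the same time, for use in Section 4. In that case $x$ is an integer, and functions on $\mathbb Z$ are interpolated linearly. Put $\kappa=0$ for Brownian motion and $\kappa=1$ for the walk.

We need three consequences of convexity and $f(0)\le0$. Each has a mirror image on the negative side.

**(P1)** The function $h_+(r)$ is nondecreasing and $h_+(r)/r$ is nonincreasing. The functions $D(r)/r$ and $f(r)/r$ are nondecreasing. Hence, unless $h_+\equiv0$, the ratios $D/h_+$ and $\max(f,0)/h_+$ are nondecreasing on $(0,\infty)$.

**(P2)** If $f(r)\le h_+(r)$, then $f\le0$ on $[0,r/2]$ and $f\le-h_+(r)/8$ on $[r/8,3r/8]$.

Indeed, interpolating between $0$, a minimum point of $f$ on $[0,r]$, and $r$ gives $f(y)\le-h_+(r)\min\{y/r,\,1-2y/r\}$.

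**(P3)** With $\bar h=\max(h_+,h_-)$, either $h_+(r)\ge\bar h(r)/4$ or $f(r)\ge\bar h(r)/2$.

Indeed, if the first alternative fails, then $f(-y)=-\bar h(r)$ for some $y\in(0,r]$. So $f(y)\ge2f(0)-f(-y)\ge\bar h(r)/2$, and (P1) gives $f(r)\ge f(y)$.

Now put $W_t(y)=(v_t-\ell_u)(x+y)$. This is the value of (2.1) with $D,f$ in place of $C_\mu,C_\nu$. By Section 2 it is convex in $y$ and nondecreasing in $t$. Also $f=W_0\le W_t\le D$, so $W_t(0)\le0$.

The strong Markov property gives two inequalities. If $H$ is the exit time from an interval containing $y$ on which $D\ge A$, then

$$W_{t+s}(y)\ge\mathbb E^y\min\{A,\,W_t(X_{s\wedge H})\}.\tag{3.3}$$

This holds because stopping before $s\wedge H$ pays at least $A$, while continuing pays at least $W_t(X_{s\wedge H})$ in conditional mean. For any stopping time $\sigma$,

$$W_{t+s}(y)\le\mathbb E^y\big[D(X_\sigma)1_{\sigma\le s}+W_t(X_s)1_{\sigma>s}\big].\tag{3.4}$$

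### 3.2 Time Which Is Sufficient

**Lemma 3.2**
*Let $d\ge0$ and let $m\ge1$ be an integer. For the walk, $r$ is an integer in (a) and a multiple of 4 in (b).*

*(a) If $W_t(\pm r)\ge0$ and $W_t\ge-d$ on $[-r,r]$, then $W_{t+2mr^2}\ge-2^{-m}d$ on $[-r,r]$.*

*(b) If $0\le A\le D(r/4)$, $W_t(r)\ge A$, and $W_t\ge-d$ on $[r/4,r]$, then*

$$W_{t+r^2}(r/2)\ge A/5-d,\tag{3.5}$$

$$W_{t+s}(r/2)\ge e^{-5m}A-d\quad\text{for some }s\le r^2/m+3\kappa r.\tag{3.6}$$

**Proof:**
(a) The exit time $H$ from $(-r,r)$ has mean at most $r^2$, so $\mathbb P(H>2mr^2)\le2^{-m}$. Apply (3.3) with $A=0$.

(b) By (3.3), $W_{t+s}(r/2)\ge\theta A-d$, where $\theta$ is the probability of leaving $(r/4,r)$ through $r$ by time $s$, starting from $r/2$. The exit is through $r$ with probability $1/3$, and the mean exit time is $r^2/8$. So $\theta\ge\frac13-\frac18>\frac15$ when $s=r^2$. This is (3.5).

For (3.6) put $a=r/4$. By the Paley–Zygmund inequality, an increment of $X$ over a duration $q$ is at least $\sqrt q/2$ with probability at least $3/32>1/11$. Take $m$ consecutive periods of duration $4a^2/m^2$. For the walk, first replace $m$ by $\min(m,a)$ and then round the duration up. This gives

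$$\mathbb P(X_{s'}-X_0\ge a)\ge11^{-m}\quad\text{for some }s'\le4a^2/m+5\kappa a.$$

By symmetry, the probability of leaving $(X_0-a,X_0+a)$ at the top by time $s'$ is at least as large. Two such exits lead from $r/2$ to $r$ without reaching $r/4$. Hence $\theta\ge11^{-2m}\ge e^{-5m}$ for $s=2s'$. ∎

**Proposition 3.3**
*Let $\delta_+,\delta_-$ be admissible on the two sides, with total cost at most $T$, where $0<T<\infty$.*

- *For Brownian motion, $W_t\ge0$ on $\mathbb R$ for some $t\lesssim T$.*
- *For the walk, if $T\ge1$, then $W_t(0)=0$ for some $t\lesssim T+\delta_++\delta_-$.*

**Proof:**
We may assume that $f$ is negative somewhere. Let $\lambda$ be the power of two with $100\sqrt T\le\lambda<200\sqrt T$. Here and below, negative exponents are allowed.

*Step 1: carrying the surplus to distance $\lambda$.* We show that $W_t(\lambda)\ge h_+(\lambda)$ at some time $t\lesssim T+\kappa\delta_+$. If $\delta_+\le\lambda$, this holds at time 0 by (P1).

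Otherwise put $d_j=2^j\lambda$, and let $J\ge1$ be least with $d_J\ge\delta_+$. For $1\le j\le J$ set

$$L_j=\ln\frac{D(d_j/4)}{h_+(d_j/4)},$$

and replace $L_J$ by $\ln\big(f(d_J)/h_+(d_J)\big)$ if that is smaller. Compare with the integral in (3.2) over the intervals $(d_j/8,d_j/4)$, and use (P1) and $d_J<2\delta_+$. This gives

$$\sum_{j=1}^Jd_j^2\,\Psi(e^{L_j})\le50T.$$

Since $d_j^2\ge10^4\,4^jT$, it follows that $L_j\ge100\cdot4^j$ and $\sum_jd_j^2/L_j\lesssim T$.

Define

$$m_j=\Big\lfloor\tfrac1{20}\min_{j\le i\le J}2^{j-i}L_i\Big\rfloor\ge1,\qquad M_j=m_1+\dots+m_j,\qquad M_0=0.$$

Then $M_j\le L_j/10$, and

$$\sum_j\frac{d_j^2}{m_j}\le40\sum_j\sum_{i\ge j}\frac{2^{i-j}d_j^2}{L_i}\le80\sum_i\frac{d_i^2}{L_i}\lesssim T.\tag{3.7}$$

We obtain successively, for $j=J,J-1,\dots,0$, a time at which

$$W_t(d_j)\ge A_j:=e^{6M_j}h_+(d_j).$$

For $j=J$ this holds at time 0. Suppose it holds for some $j\ge1$. By (P1),

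$$D(d_j/4)\ge e^{L_j}h_+(d_j)/4\ge A_j.$$

Also $W_t\ge-h_+(d_j)$ on $[0,d_j]$. So by (3.6), after a further time at most $d_j^2/m_j+3\kappa d_j$,

$$W(d_{j-1})\ge\big(e^{6M_{j-1}+m_j}-1\big)h_+(d_j)\ge A_{j-1}.$$

By (3.7) the total time is $\lesssim T+\kappa\delta_+$. The same argument applies on the negative side. With (P3), we reach a time at which $W(\pm\lambda)\ge\bar h(\lambda)/4$.

*Step 2: removing the shortfall.* Put $r_k=2^{-k}\lambda$ and $\underline D(r)=\min\{D(r),D(-r)\}$. Define

$$a_0=\bar h(\lambda)/4,\qquad c_k=\min\{a_k,\underline D(r_{k+2})\},\qquad a_{k+1}=c_k/10.$$

Suppose that $W(\pm r_k)\ge a_k$. Lemma 3.2(a) with $d=\bar h(\lambda)$ brings us to

$$W\ge-c_k/10\quad\text{on }[-r_k,r_k].\tag{3.8}$$

Then (3.5) and its mirror image give $W(\pm r_{k+1})\ge a_{k+1}$. This stage takes time $\lesssim r_k^2\ln\big(10\bar h(\lambda)/c_k\big)$.

By induction $c_k\ge10^{-k}\min\{a_0,\underline D(r_{k+2})\}$, and by (P1) $\bar h(\lambda)\le2^{k+2}\bar h(r_{k+2})$. By (P3) and $D\ge f$,

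$$\frac{\bar h(r)}{D(\pm r)}\le4\max\Big\{1,\frac{h_\pm(r)}{D(\pm r)}\Big\}.$$

So all the stages together take time

$$\lesssim\sum_{k\ge0}r_k^2\Big(k+1+\sum_\pm\ln_+\frac{h_\pm(r_{k+2})}{D(\pm r_{k+2})}\Big)\lesssim T.\tag{3.9}$$

For the last inequality, a logarithmic term vanishes when $r_{k+2}\ge\delta_\pm$. Otherwise, by (P1), it is controlled by the integral in (3.2) over $(r_{k+3},r_{k+2})$. In particular every $c_k$ is positive.

For Brownian motion, convexity and $W(0)\le0\le W(\pm r_k)$ give $W\ge0$ outside $[-r_k,r_k]$. Since $c_k\to0$, (3.8) shows that $W\ge0$ everywhere after all the stages.

For the walk, stop upon reaching (3.8) with $r_k=2$. Then $W(0)+W(\pm2)\ge0$. One step of (2.2) gives $W(\pm1)\ge0$, and a second gives $W(0)=0$. ∎

### 3.3 Time Which Is Necessary

**Proposition 3.4**
*Suppose that $W_T\ge0$, where $0<T<\infty$. For Brownian motion, $G_+\lesssim T$. For the walk,*

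$$G_+\lesssim T+\int_0^{16}r\ln_+\frac{h_+(r)}{D(r)}\,dr.$$

*The mirror statements hold for $G_-$.*

**Proof:**
Write $h=h_+$. We may assume $h\not\equiv0$, so that $h(r)>0$ for all $r>0$. Let $\lambda$ be the power of two with $100\sqrt T\le\lambda<200\sqrt T$.

*Step 1: distances below $\lambda$.* We claim that

$$\int_{16\kappa}^\lambda r\ln_+\frac{h(r)}{D(r)}\,dr\lesssim T.\tag{3.10}$$

Let $r_*$ be the largest power of two with $r_*\le\lambda$ and $D(r_*)\le h(r_*)$. If there is none, the integral vanishes by (P1). Put $\gamma=h(r_*)/(4r_*)$. By (P2) and convexity,

$$f(r/2)\le-\gamma r\qquad(0<r\le r_*/2).$$

For $i\ge0$, let $r_i$ be the largest power of two with $8\kappa\le r_i\le r_*/2$ and $D(r_i)\le8^{-i-1}\gamma r_i$, for as long as one exists. The $r_i$ are nonincreasing. Put $t_i=\sum_{j<i}r_j^2/32$. We show by induction that

$$W_{t_i}(r_i/2)\le-8^{-i}\gamma r_i.\tag{3.11}$$

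The case $i=0$ is above. Assume (3.11), and write $r=r_i$ and $g=8^{-i}\gamma r$. Convexity, $W(0)\le0$ and $W(r)\le D(r)$ give

$$W_{t_i}\le D(r)-g/2\quad\text{on }[r/4,3r/4].$$

By Kolmogorov's inequality, $X$ started at $r/2$ leaves $(r/4,3r/4)$ within time $r^2/32$ with probability at most $\frac12$. So (3.4) gives

$$W_{t_{i+1}}(r/2)\le D(r)-g/4\le-g/8.$$

Convexity then gives (3.11) for $i+1$, if $r_{i+1}$ exists. Each $W_{t_{i+1}}$ takes a negative value, so $\sum_ir_i^2\le32T$.

Now let $r$ range over the powers of two in $[8\kappa,r_*/2]$. The number of $i$ with $r\le r_i$ is at least $\log_8(\gamma r/D(r))-1$. Also $h(r)\le4\gamma r_*$. Therefore

$$\sum_rr^2\ln_+\frac{h(r)}{D(r)}\lesssim\sum_ir_i^2+\sum_rr^2\ln\frac{4r_*}r\lesssim T.$$

By (P1), the integral in (3.10) over $(r,2r)$ is at most $\frac32r^2\ln_+(h(r)/D(r))$ for every power of two $r$. This bound vanishes for $r>r_*$. For $r=r_*$ it is at most four times the bound for $r_*/2$. This proves (3.10).

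We have $\Psi(z)\le1+\ln_+(1/z)$. So if $f(\lambda)\ge h(\lambda)$, the choice $\delta=\lambda$ completes the proof.

*Step 2: distances above $\lambda$.* Suppose $f(\lambda)<\eta:=h(\lambda)$, and put $d_j=2^j\lambda$. Let $J\in\{1,2,\dots,\infty\}$ be the first index with

$$f(d_J)\ge\eta\exp\big(d_J^2/(64T)\big).\tag{3.12}$$

Start $X$ at $\lambda/4$. With probability at least $\frac12$ it stays in $(\lambda/8,3\lambda/8)$ until time $T$, and then $f(X_T)\le-\eta/8$ by (P2). Moreover, $f\le0$ on $[0,\lambda/2]$, and

$$\mathbb P(X_T\ge d_j/2)\le\exp\big(-d_j^2/(32T)\big).$$

Hence, with $d_\infty=\infty$,

$$\mathbb E\big[f(X_T)_+;\ 0<X_T<d_{J-1}\big]\le\eta\sum_{0\le j<J}e^{-d_j^2/(64T)}\le\eta/100.\tag{3.13}$$

If $J=\infty$, apply (3.4) with $t=0$, stopping at 0. This gives $W_T(\lambda/4)\le-\eta/16+\eta/100<0$, a contradiction. So $J$ is finite.

For $0\le j<J$ put

$$\Lambda_j=\ln_+\big(D(d_j)/\eta\big)+j+6,\qquad s_j=\frac{d_j^2}{16\Lambda_j}.$$

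Divide time into consecutive periods of lengths $s_0,\dots,s_{J-1}$. Stop $X$ when it reaches 0, or when it reaches $d_j$ during period $j$.

To be stopped at $d_j$, the path must rise by at least $d_j/2$ within period $j$. By the exponential maximal inequality, this has probability at most $\exp(-d_j^2/(16s_j))=e^{-\Lambda_j}$. For the walk, note that a period in which such a rise is possible contains at most $s_j+1\le2s_j$ steps. The expected payment for stopping is therefore at most

$$\sum_jD(d_j)e^{-\Lambda_j}\le\eta\sum_{j\ge0}e^{-j-6}\le\eta/100.$$

If $\sum_js_j\ge T$, every unstopped path has $0<X_T<d_{J-1}$. Then (3.4) and (3.13) give $W_T(\lambda/4)\le-\eta/16+\eta/50<0$, again a contradiction. Thus

$$\sum_{j<J}d_j^2/\Lambda_j<16T.\tag{3.14}$$

In particular $\Lambda_j\ge625\cdot4^j$. Since $h(d_j)\le2^j\eta$, it follows that $\ln(D(d_j)/h(d_j))\ge\Lambda_j/2$. By (P1) and (3.14),

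$$\int_\lambda^{d_J}r\,\Psi\big(D(r)/h(r)\big)\,dr\le\sum_{j<J}3d_j^2/\Lambda_j\le48T.$$

Finally, (3.12) gives $\ln(f(d_J)/h(d_J))\ge d_J^2/(128T)$. So $d_J$ is admissible, and the first term of its cost is at most $128T$. Adding (3.10) completes the proof. ∎

Theorem 3.1 follows by taking any $T>G(u)$ in Proposition 3.3 and any $T>R(u)$ in Proposition 3.4.

### 3.4 Achievable Distributions

**Corollary 3.5**
*Let $\nu,\mu$ be integrable and in convex order.*

*(a) $T(\nu,\mu)\asymp\sup_uG(u)$. In particular, $\mu$ can be embedded from $\nu$ in bounded time if and only if $G$ is bounded.*

*(b) As $Z$ ranges over uniformly integrable continuous martingales with $Z_0\sim\nu$ and $Z_\infty\sim\mu$,*

$$\min_Z\|\langle Z\rangle_\infty\|_{L^s}\asymp\|G\|_{L^s(0,1)}\qquad(1\le s\le\infty),$$

*with constants independent of $s$.*

**Proof:**
Part (a) follows from Theorem 3.1 and Lemma 2.3(a).

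For (b), a time change turns $\langle Z\rangle_\infty$ into an embedding $\tau$. Tanaka's formula and the occupation formula give

$$\mathbb E(\tau-t)_+=2\int\big[C_\mu(y)-\mathbb E(X_{t\wedge\tau}-y)_+\big]\,dy.$$

By Lemma 2.2, $\tau_*$ minimizes this for every $t\ge0$, and hence minimizes every $L^s$ norm. Apply Lemma 2.3(b) and Theorem 3.1. ∎

When the gambler starts from 0, the infimum over $\delta$ can be removed. Let $\alpha$ and $\beta$ be the means of the lowest fraction $u$ and the highest fraction $1-u$ of $\mu$. Then

$$-f(z-x)=\min\{u(z-\alpha),\,(1-u)(\beta-z)\}.\tag{3.15}$$

Let $H_u(z)$ be the maximum of the right side of (3.15) on the segment from $x$ to $z$.

**Corollary 3.6**
*If $\nu=\delta_0$, then*

$$R(u)\asymp G(u)\asymp I(u):=\int_\alpha^\beta|z-x|\;\Psi\!\left(\frac{C_\mu(z)-\ell_u(z)}{H_u(z)}\right)dz.\tag{3.16}$$

**Proof:**
Put $\rho=\beta-x$, and let $I_+$ be the integral over $(x,\beta)$. If $\rho=0$, then $I_+=G_+=0$. Otherwise $f<0$ on $(0,\rho)$, so $G_+\ge I_+$.

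By (3.15), $f(2\rho)=(1-u)\rho\ge h_+(2\rho)=h_+(\rho)$, so $2\rho$ is admissible. Also $f(2\rho)\ge D(\rho)$, because $D'\le1-u$. By (P1), the two terms of the cost of $2\rho$ are at most $8I_+$ and $4I_+$. The negative side is symmetric. ∎

### 3.5 Examples

#### 3.5.1 Example 1 - a test for finiteness of the barrier

Suppose $\mu\{x\}=0$ and $C_\nu(x)<C_\mu(x)$. Then $h_\pm$ are bounded above and away from zero near 0, and

$$\tfrac r2\,\mu(x,x+\tfrac r2)\le D(r)\le r\,\mu(x,x+r).$$

So Root's barrier is finite at $x$ if and only if

$$\int_0^1r\ln\frac1{\min\{\mu(x-r,x),\ \mu(x,x+r)\}}\,dr<\infty.\tag{3.17}$$

#### 3.5.2 Example 2 - winnings which avoid one value

Start from 0. Let $\mu$ have a continuous symmetric density on $[-1,1]$, positive except at 0, and proportional near 0 to

$$\exp\big(-y^{-2}(\ln(1/|y|))^{-a}\big).$$

Then $T(\delta_0,\mu)$ is finite if and only if $a>1$.

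For $a\le1$, (3.17) fails at $x=0$. For $a>1$, we have $H_u\le1$. Moreover, uniformly in $u$, for small $r$ with $x\pm r\in[-1,1]$,

$$\ln\big(1/D(\pm r)\big)=O\big(r^{-2}(\ln(1/r))^{-a}\big).$$

So (3.16) is bounded.

#### 3.5.3 Example 3 - a small chance of a large gain

Start from 0 and let $x>0$. For $r\le x$ we have $h_-(r)\ge(1-u)r$ and $D(-r)\le r\,\mu[x-r,\infty)$. Hence

$$T(\delta_0,\mu)\gtrsim\int_0^x\frac{r\,dr}{1+\ln\big(\mu[x-r,\infty)/(1-u)\big)}.$$

Replacing $\mu[x-r,\infty)$ by 1 recovers the usual Gaussian tail bound, up to constants. The full inequality adds the delays incurred at all the intermediate distances.

### 3.6 Summary

Up to universal factors, the time needed to settle a quantile has three parts.

(I) Where the target is thin, $D<h_\pm$, distances of order $r$ cost $r^2(1+\ln(h_\pm/D))$. This is the time for fortunes that linger there to leave.

(II) Where $D\ge h_\pm$, distances of order $r$ cost $r^2/(1+\ln(D/h_\pm))$. This is the time for enough fortunes to cross.

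(III) The initial law adds the first term of (3.2). For a fixed initial fortune, this term is absorbed by (I) and (II).

## 4 Betting on a Finite Number of Flips

We return to the coin game. Any centred law can be moved to the even integers by a mean-preserving random rounding of size less than 2, so we take $\mu$ on $2\mathbb Z$. For even $x$ strictly between the ends of the support, put $u_x=\mu(-\infty,x)+\frac12\mu\{x\}$, and evaluate (3.16) with the quantile $x$.

**Theorem 4.1**
*Let $\mu\ne\delta_0$ be a centred, finitely supported law on $2\mathbb Z$, and let $L$ be the largest absolute value in its support. The least number of randomized bets of size at most 1 that gives winnings with law exactly $\mu$ satisfies*

$$N(\mu)\asymp L+\max_xI(u_x).$$

**Proof:**
For the upper bound, fix $x$. Apply Proposition 3.3 to the walk with $\delta_+=2(\beta-x)$ and $\delta_-=2(x-\alpha)$. Each is at most $4L$. By the proof of Corollary 3.6, their total cost is at most $12I(u_x)$. So $v_n(x)=C_\mu(x)$ for some $n\lesssim L+I(u_x)$.

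At and beyond the ends of the support, $v_0=C_\mu$ already. Once $v_n=C_\mu$ at every even integer, one more step of (2.2) gives equality at the odd integers. Lemma 2.2(b) gives the upper bound.

For the lower bound, suppose $N=N(\mu)<\infty$. Clearly $N\ge L$. Fix $x$, assuming $x\ge0$ by symmetry. Let $\pi$ be the probability that a system achieving $\mu$ in $N$ bets ever visits $(x-2,x+2)$. Then $\pi\ge\mu[x,\infty)\ge1-u_x>0$.

From any point of that interval, at least one outcome of the next bet stays inside it. The only even integer in the interval is $x$. Hence $\mu\{x\}\ge2^{-N}\pi$.

For $0<r\le16$ we therefore have

$$D(\pm r)\ge\tfrac r2\,\mu\{x\}\ge r\,2^{-N-1}\pi,\qquad h_\pm(r)\le(1-u_x)(\beta-x+r)\le(N+16)\pi.$$

So $\int_0^{16}r\ln_+\big(h_\pm(r)/D(\pm r)\big)\,dr\lesssim N$. Since $W_N=D\ge0$, Proposition 3.4 gives $G(u_x)\lesssim N$. Corollary 3.6 then gives $I(u_x)\lesssim N$. ∎

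## 5 Conclusions

With unbounded bets, the mean is essentially the only restriction on the distribution of winnings. With bounded bets, the time required is given by (3.2), or by the single integral (3.16) when the initial fortune is fixed.

Whether a finite horizon suffices is decided exactly. The length of that horizon is determined up to universal factors, which we have not optimized. All the results are one-dimensional, and the result for the coin is stated for even-valued winnings and allows randomized bets.

## References

[1] S. Ankirchner, D. Hobson and P. Strack, Finite, integrable and bounded time embeddings for diffusions, *Bernoulli* 21 (2015).

[2] S. Ankirchner and P. Strack, Skorokhod embeddings in bounded time, *Stochastics and Dynamics* 11 (2011).

[3] R. F. Bass, Skorokhod imbedding via stochastic integrals, *Séminaire de Probabilités* XVII (1983).

[4] E. Bayraktar, X. Zhang and Z. Zhou, Transport plans with domain constraints, arXiv:1804.04283.

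[5] R. V. Chacon and J. B. Walsh, One-dimensional potential embedding, *Séminaire de Probabilités* X (1976).

[6] T. M. Cover, Behaviour of sequential predictors of binary sequences, *Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes* (1967).

[7] A. M. G. Cox, J. Obłój and N. Touzi, The Root solution to the multi-marginal embedding problem: an optimal stopping and time-reversal approach, *Probability Theory and Related Fields* 173 (2019).

[8] A. M. G. Cox and J. Wang, Root's barrier: construction, optimality and applications to variance options, *Annals of Applied Probability* 23 (2013).

[9] P. Gassiat, A. Mijatović and H. Oberhauser, An integral equation for Root's barrier and the generation of Brownian increments, *Annals of Applied Probability* 25 (2015).

[10] S. Hu, J. Obłój and X. Y. Zhou, When to quit gambling, if you must!, arXiv:2102.03157.

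[11] V. Kleptsyn and A. Kurtzmann, A counterexample to the Cantelli conjecture through the Skorokhod embedding problem, *Annals of Probability* 43 (2015).

[12] D. H. Root, The existence of certain stopping times on Brownian motion, *Annals of Mathematical Statistics* 40 (1969).

[13] H. Rost, Skorokhod stopping times of minimal variance, *Séminaire de Probabilités* X (1976).
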